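# On the Geometric Concepts That Can Be Learned From Few Counterexamples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a fixed dimension, halfspaces and balls can be learned from logarithmically many counterexamples. In both cases the reason is that membership of a point is a linear condition on suitable parameters. We show that for concepts with smooth boundaries in dimension $d\ge 3$ there is essentially no other reason.

Consider a regular analytic family of concepts whose boundaries can be tilted in two independent directions. If the family is locally a class of halfspaces in some feature space, with as many free weights as it has parameters, then every compact set of targets can be learned with $O(\log |X|)$ counterexamples over every finite domain $X$. Otherwise every algorithm that takes its hypotheses from the family needs $\Omega(\sqrt n)$ counterexamples over the grid of side $n$, and $\Omega(|X|)$ counterexamples over suitable domains $X$.

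It follows that a smooth class of bounded shapes that is closed under translation and scaling can be learned quickly only if the shapes are algebraic. The scaled translates of one analytic body can be learned quickly if and only if the body is an ellipsoid. The same lower bounds hold for every fully connected sigmoid network with at least three inputs and at least two units in its first hidden layer.

## 1. INTRODUCTION

We work in Angluin's model of learning with equivalence queries [A1]. A target is fixed in a class $\mathcal C$ of subsets of a finite domain $X$. The learner proposes hypotheses from a class $\mathcal H\supseteq\mathcal C$. After each wrong hypothesis it is shown a point that this hypothesis misclassifies. Following Maass and Turán [MT1], we write $\mathrm{LC}^{\mathcal H}(\mathcal C)$ for the number of counterexamples that the best algorithm needs in the worst case, and $\mathrm{LC}(\mathcal C)$ if $\mathcal H=\mathcal C$. Any consistent algorithm needs at most $|X|$ counterexamples.

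It was shown in [MT1] that boxes, halfspaces and balls over $\{1,\dots,n\}^d$ can be learned with $O(\log n)$ counterexamples for fixed $d$. For halfspaces and balls the bound $O(\log|X|)$ holds over every finite $X\subseteq\mathbf R^d$. The algorithm for halfspaces proposes a centerpoint of the remaining weight vectors, and balls become halfspaces after a lifting to a paraboloid. On the other hand, rectangles in general position and intersections of two halfplanes need polynomially many counterexamples [MT2]. This leaves the question of which geometric classes can be learned quickly, and whether curved shapes can ever be learned by a method other than linearization.

The known general results give a combinatorial answer. Building on [A2] and [HPRW], Balcázar, Castro, Guijarro and Simon [BCGS] showed that $h-1\le \mathrm{LC}(\mathcal C)\le\lceil h\ln|\mathcal C|\rceil$. Here $h$ is the strong consistency dimension, or dual Helly number: the largest size of a minimal sample that is consistent with no concept. Hanneke, Livni and Moran [HLM] replaced $\ln|\mathcal C|$ by the Littlestone dimension, up to a factor $O(\log h)$. The same parameter governs proper pac-learning [BHMZ]. These results do not say which geometric classes have a small $h$. To our knowledge this has been decided only for particular classes and for special types such as intersection-closed and maximum classes.

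We give a geometric answer for classes with smooth boundaries in dimension $d\ge3$ (Theorem 1). If such a class cannot be linearized, then over suitable domains no algorithm beats the trivial bound $|X|$ by more than a constant factor. All classes considered here have finite VC-dimension, so the halving algorithm learns them with $O(\log|X|)$ arbitrary hypotheses. Thus the exponential gap between these two modes of learning occurs for every class covered by the theorem that is not linear. The restriction on the dimension is necessary (Proposition 2).

The proof considers the concepts of a $k$-parameter class whose boundaries pass through $k-1$ given points. They form a one-parameter family. If this family has an envelope, then the points near the envelope behave like the domain of the class of singletons, and an adversary can eliminate the targets one at a time. If there is never an envelope, we show that these one-parameter families are the straight lines of a suitable coordinate system on the parameter space.

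The second statement has classical relatives. In complex algebraic geometry, theorems going back to Enriques, Castelnuovo and Humbert say that a family of divisors with exactly one member through $k$ general points is, with known exceptions, a linear system (see [CC]). Our hypothesis is real and local, and the argument uses differential geometry instead. It follows the pattern of Douglas's geometry of paths [D] and Cartan's axiom of planes [C], and it ends with a theorem of Weyl [W]. It is also known that intersections of scaled translates single out ellipsoids among convex bodies in dimension at least three [G], [IKLM]. Corollary 11 is a counterpart of this fact for learning.

Section 2 states the dichotomy and proves the upper bound. Section 3 contains the geometric argument, and Section 4 the adversary. Section 5 treats classes with symmetries, including neural networks.

## 2. A DICHOTOMY FOR SMOOTH CONCEPT CLASSES

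Let $Q=[0,1]^d$, with interior $Q^\circ$, and let $X_n=\{1/n,2/n,\dots,1\}^d$. We consider classes $\mathcal F=\{C_\theta\mid\theta\in\Theta\}$, $\Theta\subseteq\mathbf R^k$, of subsets of an open set $U\supseteq Q$. All constants may depend on the class.

For $K\subseteq\Theta$ and a finite $X\subseteq Q$, let $\mathrm{LC}_X(K)$ be the learning complexity of $\{C_\theta\cap X\mid\theta\in K\}$ with hypothesis space $\{C_\theta\cap X\mid\theta\in\Theta\}$.

- $K$ is *easy* if $\mathrm{LC}_X(K)=O(\log|X|)$, uniformly over all $X$ with $|X|\ge2$.
- $K$ is *hard* if there is a $c>0$ such that, for all large $n$, we have $\mathrm{LC}_{X_n}(K)\ge c\sqrt n$, and also $\mathrm{LC}_X(K)\ge cn$ for some $X$ with $|X|=n$.

The class $\mathcal F$ is easy or hard if $\Theta$ is.

We call $\mathcal F$ *tame* if $\Theta$ and the relation $x\in C_\theta$ are definable in the structure $\mathbf R_{\mathrm{an,exp}}$, every concept is the closure in $U$ of its interior, and some concept has a boundary point in $Q^\circ$. The first condition allows any first-order formula built from polynomials, the exponential function, and analytic functions restricted to compact boxes.

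We call $\mathcal F$ *smooth* if $\Theta$ is open and connected and $C_\theta=\{x\in U\mid f(x,\theta)\ge0\}$, where $f$ is continuous, is real analytic near $Z=\{f=0\}$, and satisfies the following conditions.

- **(S1)** The gradients $f_x$ and $f_\theta$ do not vanish on $Z$.
- **(S2)** Every boundary $B_\theta=\{x\mid f(x,\theta)=0\}$ is nonempty and connected.
- **(S3)** No parameter is redundant: for every $\theta$, the vectors $f_\theta(x,\theta)$, $x\in B_\theta$, span $\mathbf R^k$.

By analyticity, (S3) holds on every nonempty open part of $B_\theta$. The projection $Z\to\Theta$ is a submersion with connected fibers, so the part of $Z$ over a connected open set is connected. We write $H_x=\{\theta\mid f(x,\theta)=0\}$.

A smooth class is *spatial* if the matrix
$$\begin{pmatrix}0&f_\theta\\ f_x&f_{x\theta}\end{pmatrix}$$
has rank at least $4$ at some point of $Z$, and hence on a dense open subset of $Z$. Geometrically, this says that a boundary can be tilted about one of its points in two independent directions. It requires $d,k\ge3$. Halfspaces and balls have this property when $d\ge3$.

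A smooth class is *linear* if near every $\theta_0$ there are analytic coordinates $w_1,\dots,w_k$ such that, near every point $(x_0,\theta_0)\in Z$,
$$f(x,\theta)=\lambda(x,\theta)\Big(\varphi_0(x)+\sum_{i=1}^k w_i(\theta)\varphi_i(x)\Big)$$
for some analytic functions $\lambda>0$ and $\varphi_0,\dots,\varphi_k$. The number of weights equals the number of parameters, so it is not enough that $\mathcal F$ is contained in a class of halfspaces.

The notions smooth, spatial and linear do not involve $Q$, and we use them for any open set $U$.

**Theorem 1.** Let $\mathcal F$ be tame, smooth and spatial.

(a) If $\mathcal F$ is linear, then every compact $K\subseteq\Theta$ is easy.

(b) If $\mathcal F$ is not linear, then some compact $K\subseteq\Theta$ is hard. In particular $\mathcal F$ is hard.

**Proof of (a).** We apply the centerpoint algorithm of [MT1] locally. Fix $\theta_0\in K$ and coordinates $w$ as above. Near any $(x_0,\theta_0)$ with $x_0\in Q$, the condition $x\in C_\theta$ is a linear inequality in $w(\theta)$. This inequality is trivial if $x_0\notin B_{\theta_0}$. Since $Q$ is compact, one neighborhood $N$ of $\theta_0$ works for all $x\in Q$. We take $w(N)$ to be a ball.

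The parameters in $N$ define $O(|X|^k)$ subsets of $X$. Choose a representative in $w(N)$ for each of them. Every finite set in $\mathbf R^k$ has a centerpoint, that is, a point such that every halfspace avoiding it contains at most a fraction $k/(k+1)$ of the set. Propose a centerpoint of the representatives that are still consistent. It lies in their convex hull, and hence in $w(N)$. Each counterexample removes at least a fraction $1/(k+1)$ of them. After $O(\log|X|)$ steps either the target has been found or no representative is left.

Finitely many such sets $N$ cover $K$, and we try them in turn. $\square$

If the coordinates and features are global and $w(\Theta)$ is convex, this proof shows that the whole class is easy. Part (b) is proved in Section 4.

Linearity can be tested without finding the coordinates. For fixed $\theta$, consider the following linear equations for a symmetric bilinear map $\Gamma:\mathbf R^k\times\mathbf R^k\to\mathbf R^k$:
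$$f_{\theta\theta}(v,v)=f_\theta\cdot\Gamma(v,v)\qquad\text{whenever } x\in B_\theta \text{ and } f_\theta\cdot v=0. \tag{1}$$
These equations do not change if $f$ is multiplied by a nonvanishing function. Under a change of parameters, their solutions transform like the coefficients of a connection. For a linear class, $\Gamma=0$ is a solution in the coordinates $w$. Section 3 shows conversely that a spatial class is linear if (1) is solvable for all $\theta$ in some nonempty open set.

For example, the balls of one fixed radius are not linear. For them (1) reads $-|v|^2=(x-\theta)\cdot\Gamma(v,v)$, which for $v\ne0$ cannot hold at two antipodal points.

Theorem 1 fails in the plane.

**Proposition 2.** The class of the sets $\{(y,z)\mid z\le\cosh(y-a)+b\}$, $(a,b)\in\mathbf R^2$, is tame, smooth and easy, but not linear.

**Proof.** Tameness and smoothness are clear. With $s=\sinh(y-a)$ and $v=(1,s)$, equation (1) would make $\sqrt{1+s^2}$ a polynomial in $s$. So the class is not linear.

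Given a finite sample and a value of $a$, a consistent $b$ exists if and only if
$$z-z'<\cosh(y-a)-\cosh(y'-a)$$
for every positive example $(y,z)$ and every negative example $(y',z')$. The right side is monotone in $a$, so each pair confines $a$ to an interval. By Helly's theorem on the line, the dual Helly number is at most $4$. There are $O(|X|^3)$ concepts over $X$, since membership is linear in $(e^a,e^{-a},b)$. The bound of [BCGS] quoted in Section 1 completes the proof. $\square$

## 3. PENCILS WITHOUT ENVELOPES

Write $x=(y,z)\in\mathbf R^{d-1}\times\mathbf R$, after permuting and reflecting coordinates if necessary. A *patch* of a smooth class consists of an open box $V\times I\subseteq U$ and a connected open set $N\subseteq\Theta$ on which the concepts are given by $z\le g(y,\theta)$, for an analytic $g:V\times N\to I$. In a patch we may replace $f$ by $g-z$.

Put $\gamma=g_\theta$. The class is spatial if and only if $\gamma$ and its first derivatives in $y$ span at least three dimensions at some point of the patch.

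Let $\theta_0\in N$, and suppose that $\gamma(y_1,\theta_0),\dots,\gamma(y_{k-1},\theta_0)$ are independent. The equations $g(y_i,\theta)=g(y_i,\theta_0)$ then define a regular curve $\theta(t)$ with $\theta(0)=\theta_0$. We call it a *pencil*, and we put $h(y,t)=g(y,\theta(t))$. The pencil *has an envelope* if at some point $(y_0,0)$ with $y_0\in V$,
$$h_t=0,\qquad \nabla_yh_t\ne0,\qquad h_{tt}\ne0. \tag{2}$$
This property does not depend on the parametrization of the pencil or of the class.

**Theorem 3.** If a spatial smooth class has a patch in which no pencil has an envelope, then the class is linear.

We use the following observation several times.

**(P)** Let $F:\mathbf R^m\to\mathbf R^m$, $m\ge2$, be a polynomial map such that $F(v)$ is a multiple of $v$ on a nonempty open set. Then $F(v)=\beta(v)v$ for a polynomial $\beta$.

Indeed, $v_iF_j=v_jF_i$ holds identically, so $v_1$ divides $F_1$, and we can take $\beta=F_1/v_1$.

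In the next lemma $\theta$ is fixed and is omitted from the notation. A zero of a function is *regular* if the gradient does not vanish there.

**Lemma 4.** Let $k\ge2$.

(a) There is a $v_0\neq0$ such that, for all $v$ near $v_0$, the function $\gamma(y)\cdot v$ has regular zeros $y_1(v),\dots,y_{k-1}(v)$ at which the values of $\gamma$ are independent. These zeros depend analytically on $v$.

(b) Suppose that $\gamma,\partial_1\gamma,\partial_2\gamma$ are independent at some point. Then one can also arrange the following. There is a two-dimensional subspace $\Pi_0\ni v_0$ such that every two-dimensional subspace $\Pi$ near $\Pi_0$ is the annihilator of $\gamma(y'_1),\dots,\gamma(y'_{k-2})$, for points $y_i'$ that tend to $y_i(v_0)$ as $\Pi\to\Pi_0$.

**Proof.** The values of $\gamma$ on any nonempty open set span $\mathbf R^k$. Hence some partial derivative, say $\partial_1\gamma$, is independent of $\gamma$ somewhere, and any independent vectors can be completed to a basis by values of $\gamma$. So none of the analytic functions
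$$\det\big(\gamma(y_1),\dots,\gamma(y_{k-1}),\partial_1\gamma(y_i)\big),\qquad i\le k-1,$$
vanishes identically on $V^{k-1}$. In case (b) the same holds for
$$\det\big(\gamma(y_1),\dots,\gamma(y_{k-2}),\partial_1\gamma(y_i),\partial_2\gamma(y_i)\big),\qquad i\le k-2.$$
Choose $(y_1,\dots,y_{k-1})$ so that all these determinants are nonzero. Let $v_0\ne0$ be annihilated by $\gamma(y_1),\dots,\gamma(y_{k-1})$, and let $\Pi_0$ be the annihilator of the first $k-2$ of these vectors. The first determinants say that $y\mapsto\gamma(y)\cdot v_0$ has rank $1$ at each $y_i$. The second say that $y\mapsto\gamma(y)|_{\Pi_0}$ has rank $2$ at $y_i$ for $i\le k-2$. Both claims now follow from the implicit function theorem. $\square$

Call $\Gamma$ *trivial* if $\Gamma(v,v)=\ell(v)v$ for a linear form $\ell$.

**Lemma 5.** Let $k\geq 2$. If two maps satisfy (1) for all $x$ in a nonempty open part of $B_\theta$, then their difference is trivial.

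**Proof.** Let $\Gamma$ be the difference, and apply Lemma 4(a) inside this open part. For $v$ near $v_0$, both $v$ and $\Gamma(v,v)$ are annihilated by $k-1$ independent vectors. So $\Gamma(v,v)$ is a multiple of $v$, and (P) applies. $\square$

**Lemma 6.** ([W], see [E].) Let $\nabla$ be a torsion-free analytic connection in dimension at least $3$. Suppose that at every point its curvature has the form
$$R(u,v)v'=\alpha(v,v')u-\alpha(u,v')v+\omega(u,v)v'$$
for bilinear forms $\alpha,\omega$; equivalently, its projective Weyl tensor vanishes. Then near every point there are analytic coordinates in which all geodesics of $\nabla$ are straight. $\square$

**Proof of Theorem 3.** The rank condition holds on a dense open set. After shrinking $N$ and renumbering the coordinates of $y$, we may therefore assume that Lemma 4(b) applies to every $\theta\in N$.

*Step 1: (1) is solvable for every $\theta\in N$.* Fix $\theta$. Choose linear coordinates $\mathbf R^k=\mathbf R\times\mathbf R^{k-1}$ in which $v_0=(1,0)$, and let $\Pi_0$ be spanned by $v_0$ and $(0,e_0)$.

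For $v=(1,s)$ with $s$ small, consider the pencil through $\theta$ defined by the points $y_i(v)$. Parametrize it by the first coordinate. Its velocity at $\theta$ is $v$, and its acceleration is $(0,F(s))$ for an analytic map $F$. Since there is no envelope,
$$g_{\theta\theta}(y)(v,v)+\gamma(y)\cdot(0,F(s))=0\quad\text{for every regular zero } y \text{ of } \gamma\cdot v. \tag{3}$$

Let $(s,e)$ be near $(0,e_0)$. Take the points $y'_i$ of Lemma 4(b) for the subspace $\Pi$ spanned by $(1,s)$ and $(0,e)$. For all small $t$ they are regular zeros of $\gamma\cdot(1,s+te)$. By (3), each $\gamma(y'_i)\cdot(0,F(s+te))$ is a polynomial of degree at most $2$ in $t$. Therefore $(0,D^3F(s)[e,e,e])$ lies in $\Pi$, and so it is a multiple of $(0,e)$. Since $k-1\ge2$, (P) gives
$$D^3F(s)[e,e,e]=\beta_s(e)\,e\qquad\text{for all } e,$$
where $\beta_s$ is a quadratic form.

Differentiating in $s$ shows that $D^4F(s)[e',e,e,e]$ is a multiple of $e$ for every $e'$. It also shows that $D^4F(s)[e,e,e,e]=c(e)e$ for a cubic form $c$. Differentiating this last identity in $e$ gives
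$$4D^4F(s)[e',e,e,e]=c(e)e'+(\partial_{e'}c)(e)\,e.$$
Taking $e'$ independent of $e$, we get $c=0$. So $D^4F=0$, and
$$F(s)=F_0+F_1(s)+F_2(s)+\beta(s)s,$$
where $F_j$ is homogeneous of degree $j$ and $\beta=\beta_0/6$.

For $v=(v_1,\bar v)$ define
$$\Gamma(v,v)=\big(\beta(\bar v),\,-v_1^2F_0-v_1F_1(\bar v)-F_2(\bar v)\big).$$
Then $(0,F(s))=\beta(s)v-\Gamma(v,v)$ for $v=(1,s)$. By (3) and homogeneity, the equation in (1) holds on a nonempty open subset of $\{(x,v)\mid x\in B_\theta,\ f_\theta\cdot v=0\}$. This set is a vector bundle over $B_\theta$, and hence a connected analytic manifold. So the equation holds on all of it.

*Step 2: (1) has an analytic solution on all of $\Theta$.* Fix a linear complement $E$ of the space of trivial maps. A trivial map contributes nothing to (1). By Lemma 5, (1) therefore has exactly one solution in $E$ whenever it is solvable. Let $\Theta'$ be the interior of the set where it is solvable. It is nonempty by Step 1.

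Let $\theta_1\in\Theta$ lie in the closure of $\Theta'$. The proof of Lemma 5 shows that at $\theta_1$ the homogeneous system has only the zero solution in $E$. So we can select $\dim E$ of the equations, given by pairs $(x_j,v_j)$, whose matrix is invertible. Extend these pairs analytically to nearby $\theta$, and solve the selected equations. This gives an analytic map $\theta\mapsto\Gamma_\theta\in E$ on a ball $N_1$ around $\theta_1$.

On $N_1\cap\Theta'$ this map solves all of (1). The manifold of triples $(x,\theta,v)$ with $\theta\in N_1$, $f=0$ and $f_\theta\cdot v=0$ is connected, so the map solves (1) throughout $N_1$. Thus $\Theta'$ is open and closed, and $\Theta'=\Theta$. The same construction shows that the solution is analytic everywhere.

*Step 3: the curvature.* Consider the torsion-free connection $\nabla_uv=D_uv+\Gamma(u,v)$ on $\Theta$. Let $u,v$ be vector fields tangent to $H_x$. Differentiating $f_\theta\cdot v=0$ along $u$ and using the polarized form of (1), we get $f_\theta\cdot\nabla_uv=0$. So $\nabla$ restricts to every $H_x$. In particular $R(u,v)v$ is tangent to $H_x$ whenever $u$ and $v$ are.

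For $\theta\in N$, every two-dimensional subspace near $\Pi_0$ is an intersection of tangent spaces of hypersurfaces $H_x$, by Lemma 4(b). Hence
$$u\wedge v\wedge R(u,v)v=0$$
for an open set of pairs $u,v$. This identity is polynomial in $u,v$ and analytic in $\theta$, so it holds for all $u,v$ and all $\theta\in\Theta$.

Fix $\theta$ and $v\ne0$. The map $u\mapsto R(u,v)v$ kills $v$, and it induces a map of $\mathbf R^k/\mathbf Rv$ for which every nonzero vector is an eigenvector. The induced map is therefore a scalar. This scalar is the trace divided by $k-1$, so it equals $a(v,v)$ for a symmetric bilinear form $a$. By (P),
$$R(u,v)v=a(v,v)u+b(u,v)v$$
for a bilinear form $b$. Polarization gives
$$S(u;v,v'):=R(u,v)v'+R(u,v')v=2a(v,v')u+b(u,v)v'+b(u,v')v.$$
By the first Bianchi identity, $3R(u,v)v'=S(u;v,v')-S(v;u,v')$. So $R$ has the form required in Lemma 6, with $3\alpha=2a-b$ and $3\omega(u,v)=b(u,v)-b(v,u)$.

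*Step 4: the features.* Let $w$ be coordinates near $\theta_0$ as in Lemma 6. A geodesic that is tangent to $H_x$ stays in $H_x$, so every $H_x$ is locally a hyperplane in these coordinates. Near $(x_0,\theta_0)\in Z$ we can write $Z$, after renumbering, as an analytic graph $w_1=\psi(x,w_2,\dots,w_k)$. Then $\psi$ is affine in $w_2,\dots,w_k$. The quotient $f/(w_1-\psi)$ is analytic and nonzero, and this is the required form up to sign. $\square$

## 4. LOWER BOUNDS ON THE LEARNING COMPLEXITY

An envelope is a local object, but the learner may use any concept of the class, including concepts with very large or degenerate parameters. We first show that a bounded number of examples confines the learner to one analytic family. This part does not assume that the class is smooth.

A *window* of a tame class consists of the following data:

- an open box $W=V\times I\subseteq Q^\circ$;
- an open box $P\subseteq\mathbf R^\kappa$ and a nonempty open set $P_0\subseteq P$;
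- an analytic Lipschitz function $g:V\times P\to I$;
- finitely many open balls in $Q^\circ$, each marked positive or negative.

Write $\Sigma_p$ for the graph of $g(\cdot,p)$, and put $W_p=\{(y,z)\in W\mid z\le g(y,p)\}$. A concept *passes the test* if it contains some point of every positive ball and omits some point of every negative ball. We require three properties.

- **(W1)** There are $y_1^*,\dots,y_\kappa^*\in V$ with $g(y_i^*,p)=p_i$ for all $p\in P$.
- **(W2)** If a concept $C$ passes the test, then $C\cap W=W_p$ for some $p\in P$.
- **(W3)** For every $p\in P_0$ there is a concept $C(p)$ with $C(p)\cap W=W_p$ that contains all positive balls and is disjoint from all negative balls.

The next lemma is in the spirit of the dimension bounds for limits of definable families (see [LS]). We use these standard facts [DM], [vdD]. A definable set has a finite decomposition into analytic cells that is compatible with coordinate projections. Dimension is additive over fibers and is not increased by definable maps. For a nonempty definable set $A$, the set $\overline A\setminus A$ has smaller dimension than $A$.

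**Lemma 7.** Every tame class has a window.

**Proof.** Let $A_m$ be the set of tuples in $(Q^\circ)^m$ whose points all lie on the boundary of one concept. It is definable and nonempty. Boundaries have dimension at most $d-1$, so $\dim A_m-m(d-1)\le k$. Choose $m\ge1$ so that this difference is maximal.

If a concept has a boundary point in $Q^\circ$, then its boundary separates $Q^\circ$, and so it has dimension $d-1$ there. Thus all fibers of the projection $A_{m+1}\to A_m$ have dimension at least $d-1$. By the choice of $m$, it follows that $\dim A_{m+1}=\dim A_m+d-1$.

Take a cell of $A_m$ of maximal dimension, and a cell of $A_{m+1}$ above it with fibers of dimension $d-1$. In the latter, choose a point $(a,x)$ outside the closures of the other cells of $A_{m+1}$, with $a$ outside the closures of the other cells of $A_m$. Then there are boxes $O=O_1\times\dots\times O_m\ni a$ and $W=V\times I\ni x$, with $O_i,W\subseteq Q^\circ$, such that $A=A_m\cap O$ is an analytic manifold and
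$$A_{m+1}\cap(O\times W)=\{(a,y,z)\mid a\in A,\ y\in V,\ z=\tilde g(y,a)\}.$$
Here $\tilde g$ is analytic, and we may assume that its values lie in the middle third of $I$.

Next we remove redundant parameters. Choose $a_1\in A$ and $y_1^*,\dots,y_\kappa^*\in V$ such that the functions $\tilde g(y_i^*,\cdot)$ have independent differentials at $a_1$, with $\kappa$ as large as possible. Near $a_1$ the map $\pi(a)=(\tilde g(y_i^*,a))_i$ is part of a coordinate system. By maximality, no function $\tilde g(y,\cdot)$ depends on the remaining coordinates. So $\tilde g(y,a)=g(y,\pi(a))$ near $a_1$, where $g$ is analytic and satisfies (W1). Shrink $V$ slightly, take a small box $P$ around $\pi(a_1)$, and then shrink $O$ around $a_1$. We obtain that $g$ is Lipschitz on $V\times P$ and that $\pi(A)\subseteq P$.

Suppose that the boundary of a concept $C$ contains the points of a tuple $a\in O$. Then its part in $W$ is contained in $\Sigma_{\pi(a)}$. So each of the two sides of this graph is either contained in $C$ or disjoint from $C$.

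For every $a\in A$ there is such a concept that does have a boundary point in $W$. It is the closure of its interior, so it contains exactly one of the two sides. For the same reason, each $O_i$ contains a rational ball inside this concept and a rational ball disjoint from it. There are countably many possibilities for the side and the $2m$ balls, and each is realized for a definable set of $a$. A definable subset of $A$ without interior is nowhere dense. By Baire's theorem, one possibility is realized on a nonempty open set $A'\subseteq A$.

Reflect $z$ if necessary, so that the chosen side is the lower one. For the test take the $2m$ chosen balls, a positive ball in the bottom third of $W$, and a negative ball in the top third. Then (W3) holds with $P_0=\pi(A')$. A concept that passes the test has a boundary point in each $O_i$, and this gives (W2). $\square$

Pencils and envelopes in a window are defined as in Section 3, using $g$ on $V\times P_0$.

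**Lemma 8.** Suppose that a pencil $p(t)$ in a window has an envelope. Then for all large $n$ there are a set $S$ of $O(\sqrt n)$ labelled points of $X_n$, and $m=\Omega(\sqrt n)$ targets of the form $C(p(s))$, such that

(i) no concept of the class is consistent with $S$, and

(ii) each example in $S$ is inconsistent with at most one of the targets.

Consequently the class is hard, even if the targets are restricted to the concepts $C(p)$, $p\in P_0$.

**Proof.** Let the pencil pass through $p^0$ and be defined by $y_1,\dots,y_{\kappa-1}$. Put $u_i=g(y_i,p)-g(y_i,p^0)$. Complete these functions to coordinates $(u,t)$ on a compact neighborhood $N=\{|u_i|\le\tau,\ |t|\le\tau\}\subseteq P_0$ of $p^0$, so that the pencil is the $t$-axis.

By (2) and the implicit function theorem, there is a curve $y(t)$ through $y_0$ with $h_t(y(t),t)=0$. Let $\varepsilon$ be the sign of $-h_{tt}(y_0,0)$. If $\tau$ is small, Taylor's formula gives constants $c_1,c_2>0$ such that
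$$c_1(s-t)^2\le\varepsilon\big[h(y(t),t)-h(y(t),s)\big]\le c_2(s-t)^2\qquad\text{for } |s|,|t|\le\tau. \tag{4}$$

Let $\Lambda$ be a Lipschitz constant of $g$, and put $\eta=2(\Lambda+1)\sqrt d/n$. Let $(y,z)$ range over a fixed compact subset of $W$, and let $n$ be large. To *enforce* the inequality $g(y,p)\ge z$, we take a grid point nearest to $(y,z-\eta/2)$ as a positive example. To enforce $g(y,p)\le z$, we take a grid point nearest to $(y,z+\eta/2)$ as a negative example. In both cases $W_p$ is consistent with the example if the inequality holds, and inconsistent with it if the inequality fails by more than $\eta$.

Fix a small $\delta>0$ such that the cube $\{|p_i-p_i^0|\le2\delta\}$ lies in $N$. The set $S$ has four parts.

1. Take one grid point in each test ball, with the label of that ball.
2. Enforce $p_i^0-\delta\le g(y_i^*,p)\le p_i^0+\delta$ for $i\le\kappa$.
3. Enforce $u_i\ge0$ and $u_i\le0$ for $i\le\kappa-1$.
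4. For each integer multiple $t_j$ of $\sqrt\eta$ in $[-\tau,\tau]$, enforce
$$\varepsilon g(y(t_j),p)\le\varepsilon h(y(t_j),t_j)-c_4\eta. \tag{5}$$

The constant $c_4$ is chosen below. Clearly $|S|=O(\sqrt n)$.

Suppose that a concept is consistent with the first three parts. By part 1 and (W2), it meets $W$ in some $W_p$. By part 2 and (W1), $p\in N$. By part 3, the coordinates $(u,t)$ of $p$ satisfy $|u_i|\le\eta$. Hence $|g(y,p)-h(y,t)|\le c_3\eta$ for all $y\in V$, with a constant $c_3$. Choose $t_j$ with $|t-t_j|\le\sqrt\eta$. By (4),
$$\varepsilon g(y(t_j),p)\ge\varepsilon h(y(t_j),t_j)-(c_2+c_3)\eta.$$
With $c_4=c_2+c_3+2$, inequality (5) fails by more than $\eta$. This proves (i).

There is a constant $\tau'>0$ such that $C(p(s))$ is consistent with the first three parts for all $|s|\le\tau'$. By (4), $p(s)$ satisfies (5) unless $|s-t_j|<\sqrt{c_4\eta/c_1}$. As targets take the concepts $C(p(s))$, where $s$ runs over the integer multiples of $2\sqrt{c_4\eta/c_1}$ in $[-\tau',\tau']$. There are $\Omega(\sqrt n)$ of them, and (ii) holds.

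Finally, let $X$ be any domain that contains the points of $S$. By (i), an adversary can answer every hypothesis with an example from $S$. By (ii), some target is consistent with the first $m-1$ answers. So at least $m-1$ counterexamples are needed. Taking $X=X_n$ gives the first bound in the definition of hardness. Since $m=\Omega(|S|)$, the second bound follows by taking the points of $S$ for a suitable grid and adding arbitrary points up to the required size. $\square$

**Proof of Theorem 1(b).** We first show that a window of a tame smooth class can be parametrized by $\theta$.

Take a window and a point $p^0\in P_0$, and let $C(p^0)=C_{\theta_0}$. Shrink the test balls so that $f(\cdot,\theta_0)$ has no zero on their closures. This preserves (W2) and (W3). For $\theta$ in a small neighborhood $N$ of $\theta_0$, the concept $C_\theta$ contains the positive balls and is disjoint from the negative balls. So $C_\theta\cap W=W_{\pi(\theta)}$ for some $\pi(\theta)\in P$.

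The graph $\Sigma_{\pi(\theta)}$ is an open part of $B_\theta$, and therefore $\partial f/\partial z\ne0$ on it. By (W1) and the implicit function theorem, $\pi$ is analytic. On the graph, $f_\theta$ is a multiple of $g_p\,D\pi$. So $D\pi$ has rank $k$ by (S3), and $\kappa\ge k$.

Conversely, consider the map that assigns the vector $p$ to every parameter whose concept passes the test. It is definable by (W1), and its image contains $P_0$ by (W3). So $\kappa\le k$.

Thus $\pi$ is a local diffeomorphism. Shrink $N$ to a ball whose closure lies in $\Theta$ and which $\pi$ maps diffeomorphically into $P_0$. We may replace $P_0$ by $\pi(N)$ and take $C(\pi(\theta))=C_\theta$. Then $W$ and $N$ form a patch.

If the class is spatial and not linear, Theorem 3 gives a pencil with an envelope in this patch. By Lemma 8, $\overline N$ is hard. $\square$

**Remarks.** All lower bounds in this paper come from Lemma 8, so the following additions apply to each of them.

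a) They hold for the expected number of counterexamples of a randomized learner, when the environment sees each hypothesis. Choose one of the $m$ targets at random. Answer each hypothesis with the first example of $S$ that it misclassifies, for as long as this example agrees with the target. By (ii), this continues for $\lfloor m/2\rfloor$ rounds with probability at least $1/2$.

b) A minimal inconsistent subset of $S$ has at least $m$ elements. In the terminology of [BHMZ], the class therefore has infinite hollow star number. By Section 4 of that paper, its proper pac sample complexity is not $o(\frac1\epsilon\log\frac1\epsilon)$.

## 5. CLASSES THAT ARE CLOSED UNDER TRANSLATION AND SCALING

In this section $U=\mathbf R^d$. Let $\mathcal F$ be a tame class that is closed under a Lie group of affine maps, and fix a window.

If $p\in P_0$ and the group element $T$ is near the identity, then $T(C(p))$ passes the test. So it meets $W$ in some $W_{p'}$. We write $p'=T\cdot p$. For $x,Tx\in W$ we have
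$$x\in\Sigma_p\iff Tx\in\Sigma_{T\cdot p}. \tag{6}$$
By (W1), the coordinates of $T\cdot p$ are the heights of $T(\Sigma_p)$ above the points $y_i^*$. Hence $T\cdot p$ is analytic in $(T,p)$, and $T'\cdot(T\cdot p)=(T'T)\cdot p$ near the identity.

Let $\gamma=g_p$, and let $\nu=(-\nabla_yg,1)$ be the normal of $\Sigma_p$. Differentiating (6) shows that for every vector field $\zeta$ in the Lie algebra of the group there is a vector $v$ with
$$\gamma\cdot v=\nu\cdot\zeta\quad\text{on }\Sigma_p. \tag{7}$$

Call the window *spatial* if $\gamma$ and its first derivatives in $y$ span at least three dimensions at some point of $V\times P_0$.

**Lemma 9.** Let $\mathcal F$ be tame, closed under translations and positive scalings, and not hard. Suppose that it has a spatial window. Then there are a space $L$ of polynomials of dimension $\kappa+1$ that is invariant under these maps, points $p^0\in P_0$ and $x_0\in\Sigma_{p^0}$, and an analytic map $p\mapsto q_p\in L$, such that near $(x_0,p^0)$
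$$g(y,p)-z=\lambda(x,p)\,q_p(x)$$
with $\lambda$ analytic and nonzero.

**Proof.** Restrict $(y,p)$ to a small box in $V\times P_0$ on which $\gamma\ne0$ and the rank condition holds. Then $g-z$ defines a spatial smooth class, where (S3) follows from (W1) and analyticity. By Lemma 8 no pencil has an envelope, so this class is linear by Theorem 3.

Fix $p^0$ and $x_0\in\Sigma_{p^0}$ in the restricted range, and take $x_0$ as the origin. Let $w$ be the linearizing coordinates, and put $\hat w=(1,w)$. Near $p^0$ the hypersurface $H_0$ is given by $\xi\hat w=0$, where $\xi$ is a row vector and $\xi\hat w$ is not constant.

For $T$ near the identity, (6) shows that $p\mapsto w(T\cdot p)$ is a second coordinate system in which $H_x$ is flat for all $x$ near $0$. The flat connections of both systems satisfy (1) for these $x$. By Lemma 5 their difference is trivial, so they have the same geodesics. Thus $p\mapsto T\cdot p$ takes line segments to line segments in the coordinates $w$. By the local form of the fundamental theorem of projective geometry, it is a projective map.

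So $\hat w(T\cdot p)$ is proportional to $\rho(T)\hat w(p)$ for a unique matrix $\rho(T)$ of determinant $1$ near the identity, and $\rho$ is a smooth local homomorphism. For the translation by $b$ this matrix is $\exp M(b)$, where $M$ is linear in $b$ and its values commute. Let $\rho_r$ be the matrix of the scaling by $r$. The group law gives
$$\rho_rM(b)\rho_r^{-1}=rM(b)\qquad\text{for } r \text{ near } 1.$$
Hence $M(b)$ has no nonzero eigenvalue. It is therefore nilpotent, and $\exp M(b)$ is a polynomial in $b$. Define
$$L=\{\xi\exp(-M(x))\,u\mid u\in\mathbf R^{\kappa+1}\},\qquad q_p(x)=\xi\exp(-M(x))\,\hat w(p).$$

Apply (6) to the translation by $-x$. Near $(0,p^0)$ it shows that $x\in\Sigma_p$ if and only if $q_p(x)=0$. Both $q_p(x)$ and $g-z$ have nonzero gradient in $p$ there, so their quotient is analytic and nonzero.

The space $L$ is clearly invariant under translations. A scaling preserves $H_0$, so $\xi\rho_r$ is a multiple of $\xi$. Therefore $\xi\exp(-M(rx))u=\xi\rho_r\exp(-M(x))\rho_r^{-1}u$ belongs to $L$. This holds for $r$ near $1$, and invariance under all positive scalings follows by iteration.

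It remains to find the dimension. Suppose that $u=c\hat w(p^0)+(0,v)$ gives the zero polynomial. Then the derivative of $q_p$ in the direction $v$ vanishes on $\Sigma_{p^0}$ near $0$. By (S3) we get $v=0$, and then $c=0$. So $\dim L=\kappa+1$. $\square$

**Theorem 10.** Let $d\ge3$, and let $\mathcal F$ be a tame smooth class of bounded subsets of $\mathbf R^d$ with $k$ parameters that is closed under translations and positive scalings. If $\mathcal F$ is not hard, then there is a space $L$ of polynomials of dimension $k+1$, invariant under these maps, such that every boundary $B_\theta$ lies in the zero set of a nonzero member of $L$.

**Proof.** Take a window and parametrize it by $\theta$, as in the proof of Theorem 1(b). Then $\kappa=k$.

The compact hypersurface $B_\theta$ has nonzero Gauss curvature at a point farthest from the origin. It is connected and analytic, so the curvature is nonzero on a dense subset. At a point of this subset in the window, $\nu$ and its first derivatives span $\mathbf R^d$. By (7) for constant vector fields, $\nu$ is a linear image of $\gamma$. So the window is spatial, and Lemma 9 gives a space $L$.

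Let $q_0,\dots,q_k$ be a basis of $L$. The tuples $(x_0,\dots,x_k,\theta)$ with all $x_j\in B_\theta$ form a connected analytic manifold. By Lemma 9, $\det(q_i(x_j))$ vanishes on a nonempty open subset of this manifold, and hence everywhere on it. So $q_0,\dots,q_k$ are linearly dependent on every $B_\theta$. $\square$

**Corollary 11.** Let $d\ge3$, and let $A\subseteq\mathbf R^d$ be a compact body, not necessarily convex, whose boundary is a connected analytic hypersurface. The class $\{rA+b\mid r>0,\ b\in\mathbf R^d\}$ is easy if $A$ is an ellipsoid, and hard otherwise.

**Proof.** For an ellipsoid, a linear change of coordinates turns the class into the class of balls, which is easy by Theorem 10 of [MT1].

In general the class is tame. It is smooth with $k=d+1$: take for $f$ the signed distance from $(x-b)/r$ to $\partial A$. Condition (S3) holds because no nontrivial one-parameter group of translations or scalings preserves a compact hypersurface.

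Suppose that the class is not hard, and let $L$ be the space from Theorem 10. It has dimension $d+2$. By invariance, it is spanned by homogeneous polynomials and is closed under partial derivatives. In particular it contains the constants.

We claim that $L$ contains all linear forms. Otherwise some derivative $\partial_e$, $e\neq0$, kills all linear forms in $L$. For a homogeneous $q\in L$ of degree $j\ge1$, all derivatives of order $j-1$ are such linear forms, and therefore $\partial_eq=0$. So $\partial A$ lies in an algebraic cylinder with direction $e$. This is impossible, because the projection of $\partial A$ along $e$ has interior points.

Thus $L$ is spanned by the affine functions and one more homogeneous polynomial. The derivatives of this polynomial lie in $L$, so it has degree $2$. A compact hypersurface that is contained in a quadric is an ellipsoid. $\square$

Now we turn to neural networks. Fix a layered, fully connected architecture with $d$ inputs, an activation function $\sigma$ in all hidden units, and an affine output unit. Let $F(x,\theta)$ be the output, where $\theta$ ranges over all real values of the weights and biases. Let $C_\theta$ be the closure of $\{x\mid F(x,\theta)>0\}$. This class need not be smooth, and its parameters may be redundant.

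**Theorem 12.** Let $\sigma:\mathbf R\to\mathbf R$ be analytic, definable in $\mathbf R_{\mathrm{an,exp}}$, and not an algebraic function. (Examples are the logistic function, $\tanh$ and $\log(1+e^s)$.) If $d\ge3$ and the first hidden layer has at least two units, then the class $\{C_\theta\}$ is hard.

**Proof.** The class is tame and is closed under all affine bijections. Take a window. By (7) for vertical translations and shears, the functions $1,y_1,\dots,y_{d-1}$ are linear combinations of the components of $\gamma$. So the window is spatial. Suppose that the class is not hard. Take $x_0$, $p^0$ and $q_p$ from Lemma 9, and let $C(p^0)=C_{\theta_0}$.

The analytic function $F(\cdot,\theta_0)$ is not identically zero. So it is positive on a dense subset of $C_{\theta_0}$ and negative on a dense subset of the complement. Each of these signs persists for nearby $\theta$. Hence $C_\theta$ passes the test for $\theta$ near $\theta_0$, and it meets $W$ in some $W_{\pi(\theta)}$. Using points just above and below $\Sigma_{p^0}$ and the Lipschitz property of $g$, we also get $\pi(\theta)\to p^0$ as $\theta\to\theta_0$.

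Let $\ell_1,\ell_2$ be the affine functions of $x$ to which the first two hidden units apply $\sigma$. Choose $\theta_1$ near $\theta_0$ such that their linear parts are independent and $0$ is a regular value of $F(\cdot,\theta_1)$. The second condition can be met by changing the output bias, by Sard's theorem. Choose $x_1\in\Sigma=\Sigma_{\pi(\theta_1)}$ near $x_0$.

The function $F(\cdot,\theta_1)$ vanishes on $\Sigma$ and has nonzero gradient there. So $\pi$ is analytic near $\theta_1$, by (W1) and the implicit function theorem. Near $(x_1,\theta_1)$ we then have
$$F(x,\theta)=\mu(x,\theta)\,q_{\pi(\theta)}(x)$$
with $\mu$ analytic and nonzero. Consequently, on $\Sigma$ near $x_1$, every derivative of $F$ with respect to a parameter is $\mu$ times a polynomial in $x$.

Since $F_x(x_1,\theta_1)\ne0$, some unit in the layer after the first hidden layer has the property that the derivative $\Delta(x)$ of $F$ with respect to its bias is nonzero at $x_1$. The derivatives of $F$ with respect to its first two incoming weights are $\Delta(x)\sigma(\ell_1(x))$ and $\Delta(x)\sigma(\ell_2(x))$. Taking quotients, we see that $\sigma(\ell_1(x))$ and $\sigma(\ell_2(x))$ agree with rational functions of $x$ on $\Sigma$ near $x_1$.

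Near $x_1$, the surface $\Sigma$ is a nonsingular algebraic hypersurface. At least one $\ell_j$ has a nonzero derivative in some direction tangent to $\Sigma$ at $x_1$. Cut $\Sigma$ by the plane through $x_1$ spanned by this direction and the normal. On the resulting algebraic arc, $x$ is an algebraic function of $s=\ell_j(x)$. So $\sigma(s)$ satisfies a nontrivial polynomial equation on an interval, and by analyticity on all of $\mathbf R$. This is a contradiction. $\square$

**Remark.** We have not classified the smooth classes that are not spatial, in particular the planar ones. Proposition 2 shows that the answer there must be different. Classes with corners also need a further condition: rectangles in general position have flat sides, but they cannot be learned quickly [MT2]. Finally, our lower bound is optimal up to a constant factor for worst-case domains, but we do not know the best exponent for the grid.
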